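# A Short Convergence Proof for a Corrector–Predictor Method in Convex Quadratic Symmetric Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Kheirfam showed that his corrector–predictor method for convex quadratic optimization over a symmetric cone of rank $r$, started at a strictly feasible point near the central path, reaches duality gap $\epsilon$ in $O(\sqrt r\log(\mathrm{Tr}(x^0\circ s^0)/\epsilon))$ iterations. We give a short proof for the same algorithm, parameters and starting conditions. A single inequality yields strict feasibility and proximity for both the corrector and the predictor step. It is proved from the spectral theorem and the basic properties of the quadratic representation.

## 1 Introduction

The purpose of this paper is to simplify the analysis of the corrector–predictor interior-point method (IPM) of Kheirfam [1] for convex quadratic symmetric cone optimization (CQSCO).

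Nesterov and Todd [2] introduced the primal–dual scaling on which the method rests, and Mizuno et al. [3] analyzed the alternation of one predictor and one corrector step in linear optimization. Darvay [4] measured proximity to the central path by $\|e-v\|$, where $v$ is the scaled iterate, and Wang and Bai [5] carried his approach to symmetric cones. The centring direction used in [1] appears in Zhang and Xu [6] for linear optimization and in Kheirfam and Mahdavi-Amiri [7] for symmetric cones. Later, Wang et al. [8] sharpened the analysis of a full Nesterov–Todd (NT) step method, and Permenter [9] gave an elementary analysis of a geodesic IPM. These two papers concern other algorithms. For the main theorem of [1], we know of no earlier proof besides the original one.

That proof estimates the Jordan product of the new primal and dual iterates. Feasibility comes from a continuity argument along the step. To return from the product to $\|e-v\|$, it uses similarity relations, a norm inequality of Schmieta and Alizadeh [10], and an eigenvalue inequality of Sturm [11]. The two steps are treated separately, and the resulting nonlinear bounds are composed and evaluated numerically.

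Our proof needs none of these tools. We show that, near the central path, *the squared proximity after a step is at most the average of the squared proximities of the old scaled point and of the point at which the step aims* (Lemma 5.2). The predictor and corrector estimates are two substitutions in this inequality.

Two ideas are borrowed. Viewing a step as aiming at a target in the space of scaled iterates follows Jansen et al. [12]. The other idea is to take coordinates in a Jordan frame of the scaling point. For Hermitian matrices this frame is the optimal measurement of Fuchs and Caves [13], and identity (9) below is the Jordan-algebraic form of their formula for quantum fidelity. Our contribution is to derive the step inequality, and with it the whole analysis, from this identity.

Section 2 lists the algebraic facts that we use. Sections 3 and 4 describe the directions and the algorithm of [1]. Section 5 contains the proof, and Sect. 6 concludes.

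## 2 Euclidean Jordan Algebra

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,s\rangle:=\mathrm{Tr}(x\circ s)$ and its norm $\|\cdot\|$, the Frobenius norm. Thus $\mathrm{Tr}(x)=\langle x,e\rangle$ and $\|e\|^2=r$. The quadratic representation of $z$ is the self-adjoint operator $P(z)x:=2z\circ(z\circ x)-z^2\circ x$. We quote only the following three standard facts.

**(F1)** (Theorems III.1.2 and III.2.1 in [14]) Each $u\in\mathcal J$ can be written as $u=\sum_{i=1}^r\lambda_ic_i$ with real $\lambda_i$ and a Jordan frame $c_1,\dots,c_r$. The frame satisfies $c_i^2=c_i$, $\mathrm{Tr}(c_i)=1$, $c_i\circ c_j=0$ for $i\ne j$, and $\sum_ic_i=e$. Moreover, $u\in\operatorname{int}\mathcal K$ exactly when all $\lambda_i>0$. In that case we put $u^\alpha:=\sum_i\lambda_i^\alpha c_i$.

**(F2)** (Sects. II.3 and III.2 in [14]) For $z\in\operatorname{int}\mathcal K$, the operator $P(z)$ has inverse $P(z^{-1})$ and maps $\operatorname{int}\mathcal K$ onto itself. Also, $P(P(z)u)=P(z)P(u)P(z)$ for all $u\in\mathcal J$.

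**(F3)** ([2]; see also [15]) For $x,s\in\operatorname{int}\mathcal K$, there is a unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$. It is called the scaling point of $x$ and $s$.

The definition of $P$ gives $P(z)e=z^2$ and, in the notation of (F1), $P(u)c_i=\lambda_i^2c_i$. Taking $u=e$ in (F2) gives $P(z^2)=P(z)^2$. A Jordan frame is orthonormal and sums to $e$. Hence, for every frame and every $x\in\mathcal J$,

$$\mathrm{Tr}(x)=\sum_{i=1}^r\langle x,c_i\rangle,\qquad \|x\|^2\ge\sum_{i=1}^r\langle x,c_i\rangle^2. \tag{1}$$

Finally, $\|u-e\|^2=\sum_i(\lambda_i-1)^2$, so $\|u-e\|<1$ implies $u\in\operatorname{int}\mathcal K$.

## 3 The Search Directions

Let $A:\mathcal J\to\mathbb R^m$ be linear of rank $m$, let $Q:\mathcal J\to\mathcal J$ be self-adjoint and positive semidefinite, and let $b\in\mathbb R^m$ and $c\in\mathcal J$. The primal and dual CQSCO problems are

$$\min\left\{\langle c,x\rangle+\tfrac12\langle x,Qx\rangle:\ Ax=b,\ x\in\mathcal K\right\}, \tag{P}$$

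$$\max\left\{b^Ty-\tfrac12\langle x,Qx\rangle:\ A^Ty+s-Qx=c,\ s\in\mathcal K\right\}. \tag{D}$$

A triple $(x,y,s)$ is *strictly feasible* if it satisfies both linear equations and $x,s\in\operatorname{int}\mathcal K$. Its duality gap is $\mathrm{Tr}(x\circ s)$.

For $x,s\in\operatorname{int}\mathcal K$ with scaling point $w$, and for $\mu>0$, the scaled iterate and the proximity measure are

$$v:=\frac{P(w^{-1/2})x}{\sqrt\mu}=\frac{P(w^{1/2})s}{\sqrt\mu}\in\operatorname{int}\mathcal K,\qquad \sigma(x,s;\mu):=\|e-v\|. \tag{2}$$

Since $P(w^{1/2})$ is self-adjoint and sends $e$ to $w$, we have

$$\|v\|^2=\frac{\langle x,s\rangle}{\mu},\qquad \mathrm{Tr}(v)=\frac{\langle s,w\rangle}{\sqrt\mu},\qquad \sigma(x,s;\mu)^2=r-2\,\mathrm{Tr}(v)+\|v\|^2. \tag{3}$$

The *direction with right-hand side* $h\in\mathcal J$ is the solution $(\Delta x,\Delta y,\Delta s)$ of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s-Q\Delta x=0,\qquad d_x+d_s=h, \tag{4}$$

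where

$$d_x:=\frac{P(w^{-1/2})\Delta x}{\sqrt\mu},\qquad d_s:=\frac{P(w^{1/2})\Delta s}{\sqrt\mu}. \tag{5}$$

The first two equations of (4) show that a step along this direction preserves the linear constraints, and that

$$\mu\langle d_x,d_s\rangle=\langle\Delta x,\Delta s\rangle=\langle\Delta x,Q\Delta x\rangle\ge0. \tag{6}$$

If $h=0$, then $d_s=-d_x$, and (6) forces $d_x=d_s=0$. Then $A^T\Delta y=0$, so $\Delta y=0$. The square linear system (4) therefore has exactly one solution for every $h$, and this solution is linear in $h$.

## 4 The Corrector–Predictor Algorithm

An iteration of the method of [1] consists of a full step with $h=e-v$, followed by a step of length $\theta$ with $h=-v$; see Fig. 1.

> **Input:** an accuracy $\epsilon>0$; parameters $\tau$ and $\theta$ (in [1], $\tau=\frac5{11}$ and $\theta=\frac1{4\sqrt{2r}}$); a strictly feasible $(x^0,y^0,s^0)$ with $\sigma(x^0,s^0;\mu^0)\le\tau$, where $\mu^0:=\mathrm{Tr}(x^0\circ s^0)/r$.
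>
> Start from $(x,y,s,\mu):=(x^0,y^0,s^0,\mu^0)$. While $\mathrm{Tr}(x\circ s)>\epsilon$, repeat:
>
> 1. *Corrector.* Compute $w$ and $v$, solve (4) with $h=e-v$, and add $(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.
> 2. *Predictor.* Recompute $w$ and $v$, solve (4) with $h=-v$, and add $\theta(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.
> 3. Replace $\mu$ by $(1-\theta)\mu$.

**Fig. 1** The method of [1]

Systems (10) and (11) of [1] are these two instances of (4) in scaled variables. The scaled form of $Q$ is $P(w^{1/2})QP(w^{1/2})$; the exponent $-1/2$ in its definition in [1] is a misprint.

## 5 Analysis

The analysis rests on two lemmas. The first bounds the proximity of a pair by means of a scaling that need not be its own NT scaling.

**Lemma 5.1** *Let $\mu>0$ and $G:=P(z)$ with $z\in\operatorname{int}\mathcal K$. Suppose that $p,q\in\mathcal J$ satisfy*

$$R:=\|p-e\|^2+\|q-e\|^2\le\tfrac12 .$$

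*Then $x:=\sqrt\mu\,Gp$ and $s:=\sqrt\mu\,G^{-1}q$ lie in $\operatorname{int}\mathcal K$, and $2\sigma(x,s;\mu)^2\le R$.*

*Proof* Both $p$ and $q$ are at distance less than $1$ from $e$. Hence they lie in $\operatorname{int}\mathcal K$, and so do $x$ and $s$. Let $w$ be the scaling point of $x$ and $s$, let $v$ be given by (2), and put $u:=G^{-1}w\in\operatorname{int}\mathcal K$. By (F2),

$$P(u)q=G^{-1}P(w)G^{-1}q=\frac{G^{-1}P(w)s}{\sqrt\mu}=p. \tag{7}$$

Write $u=\sum_i\lambda_ic_i$ as in (F1), and set $p_i:=\langle p,c_i\rangle$ and $q_i:=\langle q,c_i\rangle$. By (1), $(p_i-1)^2+(q_i-1)^2\le R\le\frac12$. Thus $p_i,q_i>0$, and

$$2p_iq_i=(p_i+q_i-1)^2+1-(p_i-1)^2-(q_i-1)^2\ge\tfrac12 .$$

Consequently,

$$(\sqrt{p_i}+\sqrt{q_i})^2\ge4\sqrt{p_iq_i}\ge2. \tag{8}$$

From (7) we get $p_i=\langle q,P(u)c_i\rangle=\lambda_i^2q_i$. Therefore (3) gives $\|v\|^2=\langle p,q\rangle$ and

$$\mathrm{Tr}(v)=\langle q,u\rangle=\sum_i\lambda_iq_i=\sum_i\sqrt{p_iq_i}. \tag{9}$$

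Expanding the squares and using (1), (9) and (8), we obtain

$$\begin{aligned}
R-2\|e-v\|^2&=\|p-q\|^2-2\,\mathrm{Tr}(p+q-2v)\\
&\ge\sum_i(p_i-q_i)^2-2\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\\
&=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\left[(\sqrt{p_i}+\sqrt{q_i})^2-2\right]\ge0. \qquad\square
\end{aligned}$$

The second lemma applies this bound to the new iterate, in the scaling of the old one.

**Lemma 5.2** *Let $(x,y,s)$ be strictly feasible, let $\mu,t>0$, and let $v$ be given by (2). Suppose that $h\in\mathcal J$ satisfies*

$$S:=\left\|e-\frac vt\right\|^2+\left\|e-\frac{v+h}t\right\|^2\le\frac12 .$$

*Then the full step along the solution of (4) is strictly feasible, and*

$$2\sigma(x+\Delta x,s+\Delta s;t^2\mu)^2\le S.$$

*Proof* Put $G:=P(w^{1/2})$, $p:=(v+d_x)/t$ and $q:=(v+d_s)/t$. By (2) and (5),

$$x+\Delta x=\sqrt{t^2\mu}\;Gp,\qquad s+\Delta s=\sqrt{t^2\mu}\;G^{-1}q .$$

With $g:=v-te$, the equation $d_x+d_s=h$ and (6) give

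$$\begin{aligned}
t^2\left(\|p-e\|^2+\|q-e\|^2\right)&=\|g+d_x\|^2+\|g+d_s\|^2\\
&=\|g\|^2+\|g+h\|^2-2\langle d_x,d_s\rangle\le t^2S .
\end{aligned}$$

Now apply Lemma 5.1 with $t^2\mu$ in place of $\mu$. $\square$

### 5.1 The Affine-Scaling Step

**Corollary 5.1** *Let $(x,y,s)$ be strictly feasible, $\mu>0$ and $0<\theta<1$. Suppose that*

$$T:=2\sigma(x,s;\mu)^2+\frac{\theta^2}{1-\theta}\|v\|^2\le\frac12 .$$

*Then the predictor step gives a strictly feasible $(x^p,y^p,s^p)$ with $2\sigma(x^p,s^p;(1-\theta)\mu)^2\le T$.*

*Proof* By linearity, the predictor step is the full step with $h=-\theta v$. Take $t=\sqrt{1-\theta}$ in Lemma 5.2, so that $(v+h)/t=tv$. Then

$$S=2r-2(t+t^{-1})\,\mathrm{Tr}(v)+(t^2+t^{-2})\|v\|^2 .$$

Since $t+t^{-1}\ge2$, $\mathrm{Tr}(v)>0$ and $t^2+t^{-2}=2+\frac{\theta^2}{1-\theta}$, it follows from (3) that $S\le T$. $\square$

### 5.2 The Corrector Step

**Corollary 5.2** *Let $(x,y,s)$ be strictly feasible, $\mu>0$ and $\sigma(x,s;\mu)^2\le\frac12$. Then the corrector step gives a strictly feasible $(x^+,y^+,s^+)$ with $2\sigma(x^+,s^+;\mu)^2\le\sigma(x,s;\mu)^2$.*

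*Proof* Take $t=1$ and $h=e-v$ in Lemma 5.2. Then $S=\|e-v\|^2$. $\square$

### 5.3 The Duality Gap

Whenever $\sigma(x,s;\mu)\le\frac12$, the triangle inequality and (3) give

$$\frac{\mathrm{Tr}(x\circ s)}{\mu}=\|v\|^2\le\left(\sqrt r+\frac12\right)^2\le\frac{9r}4. \tag{10}$$

### 5.4 Choosing the Parameters

We assume that

$$0<\tau\le\frac12,\qquad 0<\theta\le\frac{\tau}{2\sqrt r}. \tag{11}$$

The values in [1] satisfy (11), because $\frac1{4\sqrt2}<\frac15<\frac5{22}$. Under (11) we have $\theta\le\frac14$, and hence $\frac{\theta^2}{1-\theta}\le\frac{\tau^2}{3r}$.

Suppose that an iteration begins at a strictly feasible point with $\sigma(x,s;\mu)\le\tau$. By Corollary 5.2, the corrected point is strictly feasible and $2\sigma(x^+,s^+;\mu)^2\le\tau^2$. By (10), the quantity $T$ of Corollary 5.1 at the corrected point satisfies

$$T\le\tau^2+\frac{\tau^2}{3r}\cdot\frac{9r}4<2\tau^2\le\frac12 .$$

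The iteration therefore ends at a strictly feasible point with $\sigma(x^p,s^p;(1-\theta)\mu)\le\tau$.

### 5.5 Complexity Bound

**Theorem 5.1** *Let $\tau$ and $\theta$ satisfy (11). Let $(x^0,y^0,s^0)$ be strictly feasible with $\sigma(x^0,s^0;\mu^0)\le\tau$, where $\mu^0=\mathrm{Tr}(x^0\circ s^0)/r$, and let $0<\epsilon<\mathrm{Tr}(x^0\circ s^0)$. Then the algorithm of Fig. 1 is well defined, and all its iterates are strictly feasible. It stops with $\mathrm{Tr}(x\circ s)\le\epsilon$ after at most*

$$\left\lceil\frac1\theta\log\frac{9\,\mathrm{Tr}(x^0\circ s^0)}{4\epsilon}\right\rceil$$

*iterations. In particular, for $\tau=\frac5{11}$ and $\theta=\frac1{4\sqrt{2r}}$, the number of iterations is*

$$O\left(\sqrt r\,\log\frac{\mathrm{Tr}(x^0\circ s^0)}{\epsilon}\right).$$

*Proof* The directions exist and are unique at every strictly feasible point, by Sect. 3. By Sect. 5.4 and induction, all iterates are strictly feasible, and after $k$ iterations $\sigma(x^k,s^k;\mu^k)\le\tau$ with $\mu^k=(1-\theta)^k\mu^0$. Then (10) gives

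$$\mathrm{Tr}(x^k\circ s^k)\le\tfrac94\,r\mu^k\le\tfrac94\exp(-k\theta)\,\mathrm{Tr}(x^0\circ s^0).$$

The right-hand side is at most $\epsilon$ once $k$ reaches the stated number. $\square$

If $\epsilon\ge\mathrm{Tr}(x^0\circ s^0)$, no iteration is performed. The theorem thus contains Theorem 5.1 of [1]. Its explicit bound is also smaller than the bound $1+\lceil\theta^{-1}\log(4\,\mathrm{Tr}(x^0\circ s^0)/\epsilon)\rceil$ of Lemma 5.9 there.

*Remark 5.1* The factor $\frac94$ can be removed. After a full step with right-hand side $h$, the gap is $\mu\langle v+d_x,v+d_s\rangle\le\mu\|v+h/2\|^2$. Put

$$M:=\max\{\mathrm{Tr}(x\circ s),r\mu\}=\mu\max\{\|v\|^2,\|e\|^2\}.$$

For the corrector, $v+h/2=(e+v)/2$, so $M$ does not increase. For the predictor, $v+h/2=(1-\theta/2)v$, and $\mu$ is multiplied by $1-\theta\le(1-\theta/2)^2$. Each iteration therefore multiplies $M$ by at most $(1-\theta/2)^2\le\exp(-\theta)$. Initially $M=\mathrm{Tr}(x^0\circ s^0)$, so $\lceil\theta^{-1}\log(\mathrm{Tr}(x^0\circ s^0)/\epsilon)\rceil$ iterations suffice.

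## 6 Conclusions

The complexity theorem of [1] follows from one inequality for a general NT step, and it holds throughout the parameter range (11). The proof is short because $\|e-v\|$ depends only on $\|v\|^2$ and $\mathrm{Tr}(v)$. Both have exact expressions after a step, so neither the eigenvalues of the new $v$ nor the product $d_x\circ d_s$ has to be estimated. Since Lemma 5.2 does not prescribe the form of $h$, it may also shorten the analysis of other full NT-step methods.
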